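# Coordinate-Wise Optimizers Cannot Replace Gradient Clipping: The Optimal Exponent under Relaxed Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Adam and many other optimizers are coordinate-wise: each parameter is updated from the history of its own partial derivative. In practice they are combined with one global operation, gradient-norm clipping. On an $(L_0,L_1)$-smooth objective with initial gap $\Delta$, clipping finds an $\epsilon$-stationary point in $O(N)$ iterations, where $N=L_0\Delta/\epsilon^2$. Gradient descent needs about $N\Lambda$ iterations, where $\Lambda=L_1^2\Delta/L_0$. We determine what coordinate-wise optimizers can guarantee independently of the dimension. We allow every deterministic rule that does not move uphill on a coordinate whose partial derivative has never changed sign. This class contains Adam, AdaGrad, RMSProp and Lion, with arbitrary tuning and schedules. Its optimal complexity is
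$$N\Lambda^{\theta+o(1)},\qquad \theta=\frac{1+\sqrt{17}}{8}\approx0.640 .$$
No member of the class therefore matches clipping. The optimal exponent is attained by a linear, non-adaptive method that sums momentum buffers over dyadic time scales.

## 1. Introduction

Relaxed smoothness is a standard model for explaining the success of adaptive optimizers. Based on measurements on language models, Zhang et al. [1] proposed the condition $\|\nabla^2f\|\le L_0+L_1\|\nabla f\|$, which lets the curvature grow with the gradient. A constant stepsize must then be small enough for the steepest region that the iterates might visit, and this makes progress slow everywhere else.

Optimizers for this setting fall into three types: non-adaptive, norm-based and coordinate-wise. Gradient descent is non-adaptive, and its complexity is $N\Lambda$ up to a logarithm [1, 2, 3]. Norm-based methods rescale the step using the norm of the whole gradient. Among them, clipping needs $O(N)$ iterations [4], which is optimal even when $L_1=0$ [5]. Coordinate-wise methods run the same scalar rule on every parameter. They include AdaGrad [6], Adam [7], Lion [8] and many learned optimizers [9, 10].

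Coordinate-wise methods are the most common type in large-scale training, where they are usually run together with global clipping. It is natural to ask whether the clipping is redundant, since each coordinate already normalizes its own gradient. Because the number of parameters is enormous, we ask this for guarantees that do not depend on the dimension.

Several works bear on the question. Wang et al. [11] prove the optimal deterministic rate for a version of Adam with a scalar second moment, which is a norm-based method. They also prove a lower bound for gradient descent with one momentum buffer. Crawshaw et al. [2] analyze a generalized sign method under a coordinate-wise variant of the smoothness condition. Li et al. [12] prove dimension-free convergence of coordinate-wise Adam, with constants that are polynomial in a gradient bound growing with $\Delta$. The work closest to ours is by Crawshaw and Liu [13], who show that several variants of AdaGrad with stochastic gradients must have a higher-order dependence on $\Delta$ and $L_1$. These lower bounds concern particular forms of update. They leave open whether some coordinate-wise rule matches clipping, and what the best such rule achieves.

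We answer both questions for deterministic rules under a sign condition (Assumption 1). Our contributions are the following.

1. We give a way to build hard instances from scalar gradient histories. A history can be copied onto any number of coordinates without the optimizer noticing. We prove a criterion under which the resulting trajectory comes from an $(L_0,L_1)$-smooth function.
2. We prove that every rule in the class needs $N\Lambda^{\theta-o(1)}$ iterations in dimension $d\ge N\Lambda^2$. The rule may have unlimited memory, may be discontinuous, and may know all problem parameters.
3. We give a linear momentum method that needs $O(N\Lambda^\theta)$ iterations in every dimension. It matches the lower bound and improves polynomially on gradient descent, without any normalization.

Section 2 defines the problem. Section 3 introduces virtual trajectories, and Section 4 uses them to derive the lower bound. Section 5 presents the matching method, and Section 6 concludes. The proofs are in the appendix.

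*Notations:* $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices. Inequalities between vectors are entrywise. Iterates, gradients and steps are written $x_t$, $g_t$ and $\delta_t=x_{t+1}-x_t$. We write $(s)_+=\max\{s,0\}$. Throughout,
$$a=\frac{\sqrt{17}-3}{2}\approx0.562,\qquad \theta=\frac1{1+a}=\frac{1+\sqrt{17}}8 .$$

## 2. Definitions

We define the objectives first, then the optimizers, and finally the complexity measure.

### 2.1 Objective

Let $L_0,L_1,\Delta>0$. The class $\mathcal F_d$ consists of all $f\in C^2(\mathbb R^d)$ such that
$$\|\nabla^2f(x)\|\le L_0+L_1\|\nabla f(x)\|\quad\text{for all }x,\qquad f(0)-\inf f\le\Delta .$$
Convexity is not assumed. We work in the usual accuracy regime $0<\epsilon\le L_0/L_1$ and set
$$N=\frac{L_0\Delta}{\epsilon^2},\qquad\Lambda=\frac{L_1^2\Delta}{L_0}.$$
We assume $\Lambda\ge1$, since otherwise gradient descent already needs only $O(1+N)$ iterations.

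Replacing $f(x)$ by $(L_1^2/L_0)f(x/L_1)$ gives the *normalized setting*
$$L_0=L_1=1,\qquad \Delta=\Lambda,\qquad \epsilon\le1,\qquad N=\Lambda/\epsilon^2 .$$
All lemmas and proofs use this setting.

### 2.2 Optimizer

A *coordinate-wise rule* is a sequence of arbitrary maps $\mathcal A_t:\mathbb R^{t+1}\to\mathbb R$. Starting from $x_0=0$, it updates every coordinate $i$ by
$$x_{t+1,i}=x_{t,i}-\mathcal A_t\big(\partial_if(x_0),\dots,\partial_if(x_t)\big).\tag{1}$$
The maps may depend on $d,L_0,L_1,\Delta$ and $\epsilon$.

**Assumption 1 (sign consistency).** $\mathcal A_t\ge0$ when all its arguments are nonnegative, and $\mathcal A_t\le0$ when all its arguments are nonpositive.

The assumption restricts nothing once a coordinate has seen both signs. It holds whenever the update is a nonnegative combination of past partial derivatives, even if the coefficients depend arbitrarily on the coordinate's history.

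Examples are heavy ball, Nesterov momentum, AdaGrad, RMSProp, Adam, AMSGrad, sign descent, Lion and entrywise clipping, under any schedule and without weight decay. A coordinate-wise recurrent network that outputs nonnegative stepsizes and momentum weights is another example.

### 2.3 Complexity

Define
$$\mathsf T_d=\inf_{\mathcal A}\ \sup_{f\in\mathcal F_d}\ \inf\{t:\|\nabla f(x_t)\|\le\epsilon\},\qquad \mathsf T=\sup_d\mathsf T_d ,$$
where $\mathcal A$ ranges over the rules that satisfy Assumption 1. A rule only has to visit an $\epsilon$-stationary point, and need not recognize it. The quantity $\mathsf T$ is the best dimension-free guarantee.

## 3. Virtual Groups and Trajectories

In this section we prescribe the gradients first, let the rule respond, and construct the objective afterwards. Fix a sign-consistent rule, a horizon $T$, and the entry size $b=2\epsilon\le2$.

### 3.1 Signals and Groups

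A *signal* is a sequence $w(0),\dots,w(T)\in[0,1]$. A coordinate that receives the partial derivatives $-bw(t)$ moves by $bu(t)$ at step $t$, where
$$u(t)=-\mathcal A_t\big(-bw(0),\dots,-bw(t)\big)/b\ \ge0 .$$
We call $u$ the *response* to $w$.

A *group* is a set of $m$ coordinates that receive the same signal. Its *amplitude* is $G=b\sqrt m$. At step $t$, the group has gradient norm $Gw(t)$ and moves a distance $Gu(t)$. It contributes the *work* $G^2w(t)u(t)$ to $-\langle g_t,\delta_t\rangle$.

The response does not depend on $m$. We may therefore observe the whole response to a signal and only then choose its amplitude. This is the only way in which the lower bound uses the coordinate-wise form (1).

### 3.2 Trajectories

A finite collection of disjoint groups defines a *virtual trajectory*
$$0=x_0\le x_1\le\dots\le x_T,\qquad g_0,\dots,g_T\le0 .$$
Adding a group leaves the other groups unchanged, and it can only increase distances and gradient norms.

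For $s\le t$, let $\operatorname{osc}[s,t]$ be the vector whose $i$-th entry is $\max_{s\le r\le t}g_{r,i}-\min_{s\le r\le t}g_{r,i}$. Step $t$ is a *jump* if $\|\delta_t\|\ge1$, and is *regular* otherwise. Given $\Gamma>0$, define the *net descent*
$$\ell_t=\begin{cases}-\langle g_t,\delta_t\rangle-(1+\|g_t\|)\|\delta_t\|^2&\text{if step $t$ is regular},\\-\Gamma&\text{if step $t$ is a jump}.\end{cases}\tag{2}$$

**Lemma 1.** Let $A\ge1$ and $\Gamma\ge3$. Suppose that a virtual trajectory in $\mathbb R^n$ has $\|g_t\|\le\Gamma$ for all $t$ and satisfies:

- **(R1)** $\|\operatorname{osc}[s,t]\|\le A(1+\|g_s\|)\|x_t-x_s\|$ whenever $s\le t$ and $\|x_t-x_s\|\le1/A$;
- **(R2)** $\sum_{t\in I}\ell_t\le\Gamma$ for every interval $I$ of steps.

Let $H=C_0A^3\ln^2\Gamma$, where $C_0$ is an absolute constant. Then there is $f\in C^\infty(\mathbb R^{n+1})$ such that
$$\nabla f(x_t,0)=(g_t,0)\ \text{ for all }t,\qquad\|\nabla^2f\|\le H(1+\|\nabla f\|),\qquad f(0)-\inf f\le H\Gamma .$$

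*Proof.* See Section 7.2. ∎

Lemma 1 turns the lower bound into an accounting problem. The work of the optimizer lowers the objective, while curvature lets the objective rise unseen between two iterates. A large gradient on some coordinates permits such a rise along the motion of other coordinates.

## 4. Lower-Bound Analysis

We first build a trajectory on which the gradient never becomes small. We then modify it wherever the rule moves quickly, so that the descent is cancelled. Quick motion is recorded as follows.

A *$(k,D)$-clock* is an interval $I$ of at most $k$ steps, together with numbers $c_t\ge0$ for $t\in I$, such that
$$\sum_{t\in I}c_t\ge D,\qquad\sum_{r\in I,\ s\le r<t}c_r\le\|x_t-x_s\|\quad\text{for all }s\le t .\tag{3}$$
A clock remains a clock when groups are added.

### 4.1 The Base Trajectory

**Lemma 2.** Let $V\ge4$, let $K\ge1$ be an integer, and let $T=\lceil V/b^2\rceil K$. There is a virtual trajectory on $O(T)$ coordinates whose steps split into consecutive *epochs*: at most $K$ complete epochs, followed by one remainder epoch. It satisfies:

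1. $b/\sqrt2\le\|g_t\|\le2\sqrt V$ for all $t\le T$;
2. $\|\operatorname{osc}[s,t]\|\le6\|x_t-x_s\|$ for all $s\le t$;
3. in every epoch, $\sum_t\big(-\langle g_t,\delta_t\rangle-\|\delta_t\|^2\big)_+\le84V$;
4. every complete epoch contains a $(K,\sqrt V/3)$-clock.

*Proof.* See Section 7.3. ∎

The base trajectory activates fresh coordinates one after another, as in the chain constructions of Carmon et al. [5]. Each epoch spends $O(V)$ of the objective, and we need to recover this amount.

### 4.2 One Round of Probing

Fix $B\ge1$ and $\Gamma=1000BV$. Define the pulse
$$W(s)=\frac{\Gamma^{\min\{s,\,1,\,5-s\}}-1}{\Gamma-1}\quad\text{for }0<s<5,\qquad W(s)=0\quad\text{otherwise}.$$
It equals $1$ on $[1,4]$. Given a $(k,D)$-clock, put $\tau_t=\sum_{r\in I,\,r<t}c_r$. A *probe* of this clock is a new group with signal
$$w_i(t)=W(\tau_t-5i),\qquad i\in\{0,\dots,\lfloor D/5\rfloor-1\}.$$
These signals have disjoint supports, all contained in $I$.

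**Lemma 3.** Consider a $(k,D)$-clock on $I$, and put
$$k'=\frac{20k}{D},\qquad D'=\frac{D^{3/2}}{130\sqrt B\,k}.\tag{4}$$
If $k\le V$, $D\ge10$ and $D'\ge1$, then at least one of the following holds.

- **(a)** The interval $I$ contains a jump.
- **(b)** We can add probes with distinct signals and total work $\mathcal W\le8BV$, after which $\sum_{t\in I}\|g_t\|\|\delta_t\|^2\ge\mathcal W+BV$. Their amplitudes are at most $800BV$, and their squared amplitudes sum to $O(B^2V^2)$.
- **(c)** We can add one probe, after which a subinterval of $I$ carries a $(k',D')$-clock. Its amplitude is at most $2V$, and its work on regular steps is at most $2V$.

*Proof.* See Section 7.4. ∎

Lemma 3 leaves the rule no safe response to a new gradient. If it responds weakly, large gradients are cheap to maintain, and they pay for a rise of the objective. If it responds strongly, its own motion provides a new clock on a shorter time scale.

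### 4.3 The Overall Lower Bound

Iterating (4) ends in case (a) or (b) whenever $K\le V^{\theta'}$ for a fixed $\theta'<\theta$ and $V$ is large. This gives the main lower bound.

**Theorem 1.** For every $\zeta\in(0,\theta)$ there is $\Lambda_0$ with the following property. Let $\Lambda\ge\Lambda_0$, $\epsilon\le L_0/L_1$ and $d\ge N\Lambda^2$. For every rule satisfying Assumption 1, there is $f\in\mathcal F_d$ such that
$$\|\nabla f(x_t)\|>\epsilon\qquad\text{for all }t\le N\Lambda^{\theta-\zeta}.$$

*Proof.* See Section 7.5. ∎

The threshold $\Lambda_0$ does not depend on $\epsilon$. In a dimension-free guarantee, the extra factor therefore multiplies the leading term $\epsilon^{-2}$ and cannot be moved to a lower-order term. It also cannot be traded for a mild dependence on the dimension.

**Corollary 1.** Suppose that $\mathsf T_d\le\kappa(d)\,N$ for all parameters in Section 2.1. Then $\kappa(d)\ge d^{0.21}$ for all large $d$.

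*Proof.* Take $\epsilon=L_0/L_1$ and $\Lambda=d^{1/3}$, so that $N=\Lambda$ and $d=N\Lambda^2$. Apply Theorem 1 with $\zeta=0.01$. ∎

## 5. Multi-Scale Momentum Optimizer

The probes in Section 4 test the rule on many time scales. We now give a method whose response is calibrated on each of them.

Let $K$ be the smallest power of two with $K\ge\Lambda^\theta$. For each $k\in\{1,2,4,\dots,K\}$, keep a buffer with $m_{k,-1}=0$, and update
$$m_{k,t}=\Big(1-\frac1k\Big)m_{k,t-1}+\frac1k\nabla f(x_t),\qquad x_{t+1}=x_t-\sum_k\eta_km_{k,t},\qquad\eta_k=\frac{\gamma\,k^a}{L_1^2\Delta}.\tag{5}$$
Here $\gamma>0$ is a small absolute constant. The method is linear, coordinate-wise and sign-consistent. Summing buffers with different decay rates is the aggregated momentum scheme of Lucas et al. [14]. The weights in (5) and their analysis are what we add.

In the normalized setting, $\eta_k=\gamma k^a/\Lambda$. We measure progress by the *dissipation*
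$$Q_t=\sum_k\eta_k\|m_{k,t}\|^2 .$$

**Lemma 4.** Suppose that $\|g_t-g\|\le\|g\|/2$ for a fixed vector $g$ on $n\le K$ consecutive steps. Then the sum of $Q_t$ over these steps is at least
$$\frac{\gamma\,n^{1+a}\|g\|^2}{384\,\Lambda}.$$

*Proof.* See Section 7.6. ∎

A gradient that persists for $n$ steps thus causes dissipation superlinear in $n$. The next lemma shows that this suffices to absorb every unseen rise of the objective.

**Lemma 5.** If $\gamma$ is a sufficiently small absolute constant, then $\sum_{t\ge0}Q_t\le4\Lambda$ for every $f\in\mathcal F_d$.

*Proof.* See Section 7.7. ∎

**Theorem 2.** Let $\Lambda\ge1$ and $\epsilon\le L_0/L_1$. For every $d$ and every $f\in\mathcal F_d$, method (5) reaches an iterate with $\|\nabla f(x_t)\|\le\epsilon$ within $O(N\Lambda^\theta)$ steps. The hidden constant is absolute.

*Proof.* See Section 7.8. ∎

Theorems 1 and 2 together determine the exponent.

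**Corollary 2.** As $\Lambda\to\infty$, uniformly over $\epsilon\le L_0/L_1$,
$$\mathsf T=\frac{L_0\Delta}{\epsilon^2}\left(\frac{L_1^2\Delta}{L_0}\right)^{\frac{1+\sqrt{17}}8+o(1)} .$$

Since a linear method attains this exponent, per-coordinate second moments and other nonlinear features do not improve it.

## 6. Conclusion

Under relaxed smoothness, the dimension-free complexity is $N$ for global clipping, $N\Lambda^{0.640\ldots+o(1)}$ for the best sign-consistent coordinate-wise rule, and about $N\Lambda$ for gradient descent. Momentum closes part of the gap between gradient descent and clipping. Coordinate-wise adaptivity within this class cannot close the rest.

The lower bound uses both determinism and Assumption 1. It does not cover randomized rules, or rules that move back under a gradient of constant sign, for example through restarts or weight decay. Those cases remain open, as does the exact dependence on $d$ below $N\Lambda^2$.

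# Appendix

## 7. Proofs

### 7.1 Preliminary

**Consequences of relaxed smoothness.** In the normalized setting, Grönwall's inequality along a segment gives
$$\|\nabla f(y)-\nabla f(x)\|\le(1+\|\nabla f(x)\|)\big(e^{\|y-x\|}-1\big).\tag{6}$$
Integrate (6) and use $e^r-1-r\le r^2$ on $[0,1]$. For $\|y-x\|\le1$ this yields
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+(1+\|\nabla f(x)\|)\|y-x\|^2.\tag{7}$$
If $\|\nabla f(x)\|\ge1$, a step of length $1/4$ against the gradient lowers $f$ by at least $\|\nabla f(x)\|/8$. Hence
$$\|\nabla f(x)\|\le\max\{1,\ 8(f(x)-\inf f)\}.\tag{8}$$

Inequality (7) also gives the known bound for clipping. While $\|g_t\|>\epsilon$, the step $\delta_t=-g_t/(2+2\|g_t\|)$ lowers $f$ by at least $\epsilon^2/8$. There are at most $8N$ such steps.

**Monotone sequences.** If $x\le y\le z$, then $\langle z-y,y-x\rangle\ge0$, so
$$\|z-x\|^2\ge\|z-y\|^2+\|y-x\|^2.\tag{9}$$

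**Extension theorem (Wells [15], Le Gruyer [16]).** Let $X\subset\mathbb R^n$, and let $v:X\to\mathbb R$ and $g:X\to\mathbb R^n$ satisfy
$$\|g(x)-g(y)\|\le M\|x-y\|,\qquad|v(y)-v(x)-\langle g(x),y-x\rangle|\le M\|x-y\|^2$$
for all $x,y\in X$. Then there is $h\in C^1(\mathbb R^n)$ with a $5M$-Lipschitz gradient such that $h=v$ and $\nabla h=g$ on $X$.

Le Gruyer's formula for the least Lipschitz constant gives at most $(2+\sqrt5)M$. We only need that the constant is independent of $n$.

### 7.2 Proof of Lemma 1

Hiding a rise of the objective between gradient queries is a known device for ordinary smooth functions; see Chewi et al. [17]. Here the permitted curvature depends on the gradient, so we must also control the function far from the trajectory.

In this proof, $O(\cdot)$ hides absolute constants. Hessian bounds hold almost everywhere until the last step. Put $P_t=1+\|g_t\|$.

**Step 1: function values.** Let $v_0=0$ and $v_{t+1}=\min\{0,v_t-\ell_t\}$. Then $-v_t$ is the largest sum of net descents over a possibly empty interval ending at step $t-1$. By (R2), $-\Gamma\le v_t\le0$.

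On a regular step, $v_t\le0$ and $\langle g_t,\delta_t\rangle\le0$ imply
$$v_{t+1}=v_t+\langle g_t,\delta_t\rangle+e_t,\qquad0\le e_t\le P_t\|\delta_t\|^2 .$$

Let $s\le t$ and $\rho=\|x_t-x_s\|\le1/(2A)$. By (9), all steps between $s$ and $t$ are regular, and their squared lengths sum to at most $\rho^2$. By (R1), $P_r\in[P_s/2,3P_s/2]$ for $s\le r\le t$, and
$$\|g_t-g_s\|\le AP_s\rho .\tag{10}$$
The steps are entrywise nonnegative. So for $g\in\{g_s,g_t\}$,
$$|v_t-v_s-\langle g,x_t-x_s\rangle|\le\langle\operatorname{osc}[s,t],x_t-x_s\rangle+\tfrac32P_s\rho^2\le3AP_s\rho^2 .\tag{11}$$
In particular, repeated iterates carry the same value and gradient.

**Step 2: interpolation near the trajectory.** Let $R=1/(C_1A)$, where $C_1\ge16$ is an absolute constant chosen below. Take a maximal set $\{y_j\}$ of iterates with pairwise distances at least $R$. These points are totally ordered, so by (9) any ball of radius $2R$ contains at most $17$ of them. Let $g^j$ be the prescribed gradient at $y_j$, and let $P^j=1+\|g^j\|$.

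The iterates within distance $4R$ of $y_j$ form a set of diameter at most $1/(2A)$, and they satisfy $P_t\le2P^j$. By (10), (11) and the extension theorem, some function $h_j$ interpolates their values and gradients and has $\|\nabla^2h_j\|\le30AP^j$.

Choose smooth radial bumps $\omega_j$ with values in $[0,1]$ that equal $1$ within distance $R$ of $y_j$ and vanish beyond distance $2R$. Their first and second derivatives are $O(1/R)$ and $O(1/R^2)$. By the bounded overlap, the same bounds hold for $\omega=\sum_j\omega_j$, and for $\omega_j/\omega$ on $\{\omega\ge1/4\}$. On that set define
$$\bar h=\sum_j\frac{\omega_j}{\omega}\,h_j .$$
Every iterate has $\omega\ge1$, and $\bar h$ interpolates all the data.

Suppose that $x$ lies within distance $2R$ of both $y_j$ and $y_l$. Then $h_l-h_j$ and its gradient vanish at $y_j$. At $x$, its value, gradient and Hessian are therefore $O(AP^jR^2)$, $O(AP^jR)$ and $O(AP^j)$. Writing $\bar h=h_j+\sum_l(\omega_l/\omega)(h_l-h_j)$, we obtain
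$$\|\nabla^2\bar h(x)\|=O(AP^j),\qquad\|\nabla\bar h(x)-g^j\|=O(AP^jR).$$
The constants here do not depend on $C_1$. Choose $C_1$ so that the second quantity is at most $P^j/2$. Then on $\{\omega\ge1/4\}$,
$$\|\nabla^2\bar h\|=O(A)(1+\|\nabla\bar h\|),\qquad|\bar h|+\|\nabla\bar h\|=O(\Gamma).\tag{12}$$

Fix a smooth nondecreasing function $\sigma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Set $h=\sigma(4\omega-1)\bar h$, extended by zero. Then $h=\bar h$ on $\{\omega\ge1/2\}$, and everywhere
$$\|\nabla h\|=O(A\Gamma),\qquad\|\nabla^2h\|=O(A^2\Gamma).\tag{13}$$

**Step 3: a large gradient away from the trajectory.** The cutoff may create points with large curvature and a small gradient. We remove them with one extra coordinate $z$. Let
$$E(s)=(1+\Gamma)^{\sigma(s)}-1,\qquad q(x,z)=z\,E\big(\sigma(2-2\omega(x))+z^2\big),\qquad f_1=h+q .$$
Below, $E$ and its derivatives are evaluated at the argument shown in $q$.

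At each point $(x_t,0)$, both $q$ and $\nabla q$ vanish. Everywhere,
$$\partial_zf_1=E+2z^2E'\ge E .$$
We have $|E'|+|E''|=O(\ln^2\Gamma)(1+E)$, and both derivatives vanish when $|z|\ge1$. Hence
$$\|\nabla q\|+\|\nabla^2q\|=O(A^2\ln^2\Gamma)(1+E)=O(A^2\ln^2\Gamma)(1+\|\nabla f_1\|).$$
Since $\nabla h=\nabla f_1-\nabla q$, the last bound also holds for $1+\|\nabla h\|$.

Where $\omega>1/2$, we bound $\nabla^2h$ by (12). Where $\omega\le1/2$, we have $E=\Gamma$ and thus $\|\nabla f_1\|\ge\Gamma$, so we use (13). In both cases,
$$\|\nabla^2f_1\|=O(A^3\ln^2\Gamma)(1+\|\nabla f_1\|).$$
Moreover, $\|\nabla f_1\|\le\Gamma'$ everywhere, for some $\Gamma'=O(A^2\Gamma\ln^2\Gamma)$.

**Step 4: boundedness from below.** Define $\varphi(v)=v$ for $v\ge-\Gamma$, and
$$\varphi(v)=-\Gamma+\Gamma'\big(e^{(v+\Gamma)/\Gamma'}-1\big)\quad\text{for }v<-\Gamma .$$
The function $f_2=\varphi\circ f_1$ still interpolates the data, and $f_2\ge-\Gamma-\Gamma'$. We have $0<\varphi'\le1$, and $\ln\varphi'(f_1)$ is $1$-Lipschitz. Therefore
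$$\|\nabla^2f_2\|\le\varphi'(f_1)\big(\|\nabla f_1\|+\|\nabla^2f_1\|\big)=O(A^3\ln^2\Gamma)(1+\|\nabla f_2\|).$$

**Step 5: smoothing.** The gradient of $f_2$ is bounded and Lipschitz. As the mollification radius tends to zero, the mollified values and gradients converge uniformly, and the last bound persists up to a factor $1+o(1)$.

There are finitely many distinct iterates. We restore the exact gradients at them by adding linear functions multiplied by fixed bumps with disjoint supports. These corrections tend to zero in $C^2$. A sufficiently small radius gives the required $f$. ∎

### 7.3 Proof of Lemma 2

**Signals.** We define a position $p(t)$ and signals $w_0,\dots,w_T$ recursively, and write $u_j$ for the response to $w_j$. Put $p(0)=0$ and
$$w_j(t)=(1-|p(t)-j|)_+ .$$
With $j=\lfloor p(t)\rfloor$, put
$$p(t+1)=\min\{j+1,\ p(t)+u_j(t)+u_{j+1}(t)\}.$$
The steps with $\lfloor p(t)\rfloor=j$ form *segment* $j$. Only $w_j$ and $w_{j+1}$ can be nonzero there, and they sum to $1$. The segment is complete if $p$ reaches $j+1$ by time $T$.

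**Epochs and amplitudes.** Let $M=\lceil V/b^2\rceil$, so that $Mb^2\le2V$. Group the segments into consecutive epochs of $M$ segments. An epoch is complete if all $M$ of its segments are complete. Since $T=MK$, there are at most $K$ complete epochs, and each contains a segment with at most $K$ steps. Select one such segment $j^*$ in each complete epoch.

Let $G^*$ be the smallest number $b2^i$, with $i\ge0$ an integer, that is at least $\sqrt V$. Then $G^*\le2\sqrt V$. Give signal $j$ the amplitude
$$G_j=\max\Big\{b,\ \max_{j^*}G^*2^{-|j-j^*|}\Big\}.$$
The group sizes $G_j^2/b^2$ are integers, and neighboring amplitudes differ by a factor of at most $2$. The total number of coordinates is $O(T+KV/b^2)=O(T)$. Claim 1 follows from $b\le G_j\le G^*$ and $w_j+w_{j+1}=1$.

**Claim 2.** Let $U_j=\sum_{s\le r<t}u_j(r)$, with $U_j=0$ for indices out of range. Between times $s$ and $t$, the position advances inside $[j,j+1]$ by at most $U_j+U_{j+1}$. So $w_j$ oscillates by at most $U_{j-1}+2U_j+U_{j+1}$. The triangle inequality and the amplitude ratios give
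$$\|\operatorname{osc}[s,t]\|\le6\Big(\sum_jG_j^2U_j^2\Big)^{1/2}=6\|x_t-x_s\| .$$

**Claim 3.** Consider the steps of segment $j$ that do not complete it. Over these steps $u_j+u_{j+1}$ sums to less than $1$, so their work is at most $4G_j^2$. On the completing step, $wu-u^2\le1/4$ bounds the contribution by $(G_j^2+G_{j+1}^2)/4$. Segment $j$ therefore contributes at most $6G_j^2$.

An epoch contains at most one selected index, and the other selected indices are distinct integers outside it. Summing geometric series gives
$$\sum_{j\in\text{epoch}}G_j^2\le Mb^2+\Big(\frac53+\frac49+\frac49\Big)(G^*)^2\le14V .$$
This proves the bound $84V$.

**Claim 4.** On segment $j^*$, set $c_t=G^*\big(u_{j^*}(t)+u_{j^*+1}(t)\big)/3$. The segment is complete, so $\sum_tc_t\ge G^*/3\ge\sqrt V/3$. Since $G_{j^*}=G^*$ and $G_{j^*+1}\ge G^*/2$, the Cauchy–Schwarz inequality gives
$$G^*(U_{j^*}+U_{j^*+1})\le\sqrt5\,\|x_t-x_s\| .$$
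Hence (3) holds. ∎

### 7.4 Proof of Lemma 3

Assume that (a) fails. Then $c_t\le\|\delta_t\|<1$ on $I$, and so $D<k$.

Let $I_i=\{t:5i<\tau_t<5i+5\}$ be the support of $w_i$. These are disjoint subintervals of $I$. Call $i$ *fast* if $|I_i|\le k'$. There are $\lfloor D/5\rfloor\ge D/10$ indices, and at most $k/k'=D/20$ of them are not fast. The number $n_{\rm f}$ of fast indices thus satisfies
$$D/20\le n_{\rm f}\le D/5 .$$

Let $u_i$ be the response to $w_i$, and let $S_i=\sum_tw_i(t)u_i(t)$. The number $20BVk'/D$ exceeds $b$, because $D<k\le V$. We can therefore choose an amplitude $P$ with
$$\frac{20BVk'}{D}\le P\le\frac{40BVk'}{D}=\frac{800BVk}{D^2}.$$
The hypothesis $D'\ge1$ gives $k\le D^{3/2}$. Hence $P\le800BV$ and $n_{\rm f}P^2=O(B^2V^2)$.

**Case 1: every fast index has $S_i\le1/(Pk')$.** Add a probe of amplitude $P$ for every fast index. The total work is
$$\mathcal W=P^2\sum_{i\text{ fast}}S_i\le\frac{n_{\rm f}P}{k'}\le8BV .$$

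For a fast index $i$, consider the steps with $\tau_t-5i\in[1,4]$. Every $c_t$ is below $1$, so the increments $c_t$ on these steps sum to at least $2$. There are at most $k'$ such steps, so $\sum c_t^2\ge4/k'$. On each of them, $\|g_t\|\ge P$ and $\|\delta_t\|\ge c_t$. Therefore
$$\sum_{t\in I}\|g_t\|\|\delta_t\|^2\ge\frac{4n_{\rm f}P}{k'}\ge\mathcal W+\frac{3n_{\rm f}P}{k'}\ge\mathcal W+BV .$$
This is (b).

**Case 2: some fast index $i$ has $S=S_i>1/(Pk')$.** Add this probe with $m=\lceil V/(b^2S)\rceil$ coordinates. Its amplitude satisfies $G\ge\sqrt{V/S}$.

On $I_i$, put $c'_t=Gu_i(t)$. The new group moves along a ray, so these numbers satisfy the second condition in (3). Since $w_i\le1$,
$$\sum_{t\in I_i}c'_t\ge GS\ge\sqrt{VS}\ge\frac1{k'}\sqrt{\frac{D}{40B}}\ge D' .$$
We have obtained a $(k',D')$-clock.

If $m\ge2$, then the work is $G^2S\le2V$, and $G\le2V/(GS)\le2V$. If $m=1$, then $G=b\le2$. The work on a regular step is then at most $2$, and $|I_i|\le k\le V$. In both cases (c) holds. ∎

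### 7.5 Proof of Theorem 1

Put $\theta'=\theta-\zeta/2$. Constants in this proof may depend on $\zeta$.

**Step 1: the recursion of exponents.** Define
$$(\alpha_0,\beta_0)=(\theta',\tfrac12),\qquad(\alpha_{l+1},\beta_{l+1})=\big(\alpha_l-\beta_l,\ \tfrac32\beta_l-\alpha_l\big).$$
Let $J$ be the first index with $\beta_J>\alpha_J$. We show that $J$ is finite and that $\beta_l>0$ for all $l\le J$.

While the rat$r_l=\beta_l/\alpha_l$ is below $1$, it evolves by
$$r_{l+1}=\psi(r_l),\qquad\psi(r)=\frac{3r/2-1}{1-r}.$$
The number $r_*=(\sqrt{17}-1)/4=1/(2\theta)$ solves $r^2+r/2-1=0$, so it is a fixed point of $\psi$. On $[r_*,1)$ we have $\psi'(r)=\tfrac12(1-r)^{-2}>2$.

Since $r_0>r_*$, the difference $r_l-r_*$ at least doubles until $r_l\ge1$. Both exponents stay positive during these steps, because $r_*>2/3$. If $r_l=1$ exactly, the next pair is $(0,\alpha_l/2)$. This proves the claim.

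**Step 2: parameters.** Set
$$B=84+2J,\qquad V=\frac{\Lambda}{\ln^{11}\Lambda},\qquad K=\lfloor V^{\theta'}\rfloor,\qquad\Gamma=1000BV,\qquad A=12(J+1)\ln\Gamma .$$
Let $H=C_0A^3\ln^2\Gamma=O(\ln^5\Lambda)$. For large $\Lambda$ we have $H^2\Gamma\le\Lambda$. None of these numbers depends on the rule. We run the construction with the sign-consistent rule $\mathcal A/H$.

Starting from $(k_0,D_0)=(K,\sqrt V/3)$, define $(k_l,D_l)$ by (4). Then $k_l=\Theta(V^{\alpha_l})$ and $D_l=\Theta(V^{\beta_l})$. For large $\Lambda$, Step 1 shows that the hypotheses of Lemma 3 hold for every $l<J$, and that $D_J>k_J$.

**Step 3: the trajectory.** Take the trajectory from Lemma 2. In each complete epoch, apply Lemma 3 to its clock. Stop in case (a) or (b), and in case (c) repeat with the new clock. A $(k_J,D_J)$-clock has an increment above $1$, so it contains a jump.

Each complete epoch thus uses at most $J$ applications of Lemma 3 and ends with a jump or with case (b). Its probes have zero gradient outside the interval of its initial clock.

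At any time, at most one probe of each clock has a nonzero gradient. Hence
$$\epsilon<b/\sqrt2\le\|g_t\|\le2\sqrt V+2JV+800BV\le\Gamma .$$

**Step 4: verification of (R1).** Every probe has amplitude $G\le\Gamma-1$. Differentiating $W$ shows that $\ln(1+GW)$ is $(\ln\Gamma)$-Lipschitz.

Let $\rho=\|x_t-x_s\|\le1/A$. Every clock advances by at most $\rho$ between times $s$ and $t$. The oscillation of one probe therefore has norm at most
$$(1+Gw(s))\cdot2\sinh(\rho\ln\Gamma)\le3\ln\Gamma\,(1+\|g_s\|)\,\rho .$$

The interval $[s,t]$ meets at most two initial clocks, since passing through a whole one requires distance at least $\sqrt V/3>1$. Each epoch has at most $J$ probed clocks. For each clock, at most two probes vary on $[s,t]$. Adding the base trajectory gives
$$\|\operatorname{osc}[s,t]\|\le6\rho+12J\ln\Gamma\,(1+\|g_s\|)\rho\le A(1+\|g_s\|)\rho .$$

**Step 5: verification of (R2).** Let $\lambda_t$ be the summand in claim 3 of Lemma 2, computed on the base trajectory. On a regular step of the final trajectory,
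$$\ell_t\le\lambda_t+(\text{work of the probes at step }t)-\|g_t\|\|\delta_t\|^2 .$$
In any epoch it follows that
$$\sum_t(\ell_t)_+\le84V+2JV+8BV=9BV .$$

A complete epoch with a jump has total net descent at most $9BV-\Gamma\le0$. A complete epoch without a jump ended in case (b), so its total is at most $84V+2JV-BV=0$.

Any interval of steps consists of whole complete epochs and at most two further pieces, each inside one epoch. Its net descent is at most $18BV\le\Gamma$.

**Step 6: realization.** The number of coordinates, including the extra one from Lemma 1, is
$$O\big(T+KV^2/b^2\big)=O\big(V^{2+\theta'}/\epsilon^2\big).$$
For large $\Lambda$, this is at most $\Lambda^3/\epsilon^2=N\Lambda^2\le d$.

Take $f$ from Lemma 1, let it be independent of the unused coordinates, and set $\tilde f(x)=Hf(x/H)$. Then
$$\nabla\tilde f(Hx)=\nabla f(x),\qquad\|\nabla^2\tilde f\|\le1+\|\nabla\tilde f\|,\qquad\tilde f(0)-\inf\tilde f\le H^2\Gamma\le\Lambda .$$
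Thus $\tilde f\in\mathcal F_d$.

By Assumption 1, a coordinate that has seen only zeros does not move. Induction on $t$ now shows that $\mathcal A$, run on $\tilde f$, visits $(Hx_t,0)$ and observes the gradient $(g_t,0)$. These gradients have norm above $\epsilon$ for all $t\le T$. Finally, for large $\Lambda$,
$$T\ge\frac{V\lfloor V^{\theta'}\rfloor}{4\epsilon^2}\ge N\Lambda^{\theta-\zeta}.$$
Every largeness condition on $\Lambda$ depended only on $\zeta$. ∎

### 7.6 Proof of Lemma 4

We may assume $g\ne0$. If $n<6$, the buffer $m_{1,t}=g_t$ alone gives $\sum_tQ_t\ge\gamma n\|g\|^2/(4\Lambda)$, which suffices.

If $n\ge6$, choose a power of two $k$ with $n/12<k\le n/6$. Put $y_t=\langle m_{k,t},g\rangle/\|g\|^2$. On the given steps,
$$y_t\ge\Big(1-\frac1k\Big)y_{t-1}+\frac1{2k}.$$
While $y_{t-1}\le1/4$, the sequence increases by at least $1/(4k)$ per step. Once it exceeds $1/4$, it stays above $1/4$.

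Whatever the initial value, at most $2k+1\le n/2$ of the steps therefore have $|y_t|\le1/4$. It follows that
$$\sum_tQ_t\ge\frac n2\cdot\frac{\gamma k^a}{\Lambda}\cdot\frac{\|g\|^2}{16}\ge\frac{\gamma n^{1+a}\|g\|^2}{384\Lambda}.$$
∎

### 7.7 Proof of Lemma 5

Shift $f$ so that $\inf f=0$. The letter $C$ denotes absolute constants that do not depend on $\gamma$.

Since $\Lambda\le K^{1+a}\le4\Lambda$, the Cauchy–Schwarz inequality gives
$$\|\delta_t\|^2\le\Big(\sum_k\eta_k\Big)Q_t\le\frac{C\gamma}{K}\,Q_t .\tag{14}$$

**Step 1: energy.** Define
$$\mathcal E_t=f(x_t)+\frac12\sum_k(k-1)\eta_k\|m_{k,t-1}\|^2,\qquad R_t=(1+\|g_t\|)\|\delta_t\|^2 .$$
From $g_t=km_{k,t}-(k-1)m_{k,t-1}$ we get
$$\langle g_t,m_{k,t}\rangle\ge\|m_{k,t}\|^2+\frac{k-1}2\big(\|m_{k,t}\|^2-\|m_{k,t-1}\|^2\big).$$
Multiply by $\eta_k$, sum over $k$, and apply (7). Whenever $\|\delta_t\|\le1$, this gives
$$\mathcal E_{t+1}\le\mathcal E_t-Q_t+R_t .\tag{15}$$

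We prove by induction that
$$\mathcal E_t+\frac12\sum_{r<t}Q_r\le2\Lambda .\tag{16}$$
This implies the lemma, because $\mathcal E_t\ge0$. It holds for $t=0$. Assume that it holds for all $t\le T$.

**Step 2: a speed limit.** Let $t\le T$. By (8), $\|g_t\|\le16\Lambda$. For $\gamma\le1/512$, the update (5) and the bound (16) give
$$k\eta_k\|m_{k,t}\|^2\le2(k-1)\eta_k\|m_{k,t-1}\|^2+\frac{2\eta_k}k\|g_t\|^2\le8\Lambda+512\gamma\Lambda\le9\Lambda .$$
Consequently $Q_t\le18\Lambda$, and
$$\eta_k\|m_{k,t}\|\le\sqrt\gamma\,\min\big\{k^{a/2}(Q_t/\Lambda)^{1/2},\ 3k^{-(1-a)/2}\big\}.$$
Use the first bound for $k\le\Lambda/Q_t$ and the second for larger $k$. Both sums are geometric, so
$$\|\delta_t\|^2\le C\gamma\,(Q_t/\Lambda)^{1-a}.\tag{17}$$
For small $\gamma$, this gives $\|\delta_t\|\le1$. Hence (15) holds for all $t\le T$.

**Step 3: blocks.** Split the steps $0,\dots,T$ into consecutive blocks. A block is *finished* as soon as its path length $\sum\|\delta_t\|$ reaches $1/5$ or it contains $K$ steps. Only the last block can be unfinished. Every gradient in a block is evaluated within distance $1/5$ of the block's first iterate.

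Fix a block. Let $n$ be its number of steps, let $g$ be its first gradient, and put
$$G=\|g\|,\qquad X=\sum_{t\in\text{block}}Q_t,\qquad Y=X/\Lambda .$$
By (16) and $Q_T\le18\Lambda$, we have $Y\le22$.

If $G\le1$, then (6) gives $1+\|g_t\|\le3$ on the block. By (14), $\sum R_t\le C\gamma X\le X/2$ for small $\gamma$.

Now let $G>1$. By (6), $\|g_t-g\|\le2G(e^{1/5}-1)\le G/2$, and so $1+\|g_t\|\le3G$. Lemma 4 gives
$$G\le C\gamma^{-1/2}\Lambda\,Y^{1/2}n^{-(1+a)/2}.\tag{18}$$
By (17) and concavity,
$$\sum_{t\in\text{block}}\|\delta_t\|^2\le C\gamma\,n^aY^{1-a}.\tag{19}$$
Multiplying (18) and (19) yields
$$\sum_{t\in\text{block}}R_t\le C\sqrt\gamma\,\Lambda\,Y^{3/2-a}n^{-(1-a)/2}.\tag{20}$$
There are three cases.

*The path length is at least $1/5$.* The Cauchy–Schwarz inequality and (19) give $1/25\le C\gamma n^{1+a}Y^{1-a}$. For small $\gamma$, it follows that $Y\ge n^{-(1+a)/(1-a)}$.

Our value of $a$ satisfies $a^2+3a-2=0$, which is equivalent to $(2a-1)(1+a)=(1-a)^2$. Since $a>1/2$,
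$$Y^{1/2-a}\le n^{\frac{(2a-1)(1+a)}{2(1-a)}}=n^{(1-a)/2}.$$
The right side of (20) is therefore at most $C\sqrt\gamma\,X\le X/2$.

*The block has $K$ steps.* Using $Y\le22$ and $K^{1+a}\ge\Lambda$, inequality (18) gives $G\le C\sqrt{\Lambda/\gamma}$. Since $K\ge\sqrt\Lambda$, inequality (14) gives
$$\sum R_t\le3G\cdot\frac{C\gamma X}{K}\le C\sqrt\gamma\,X\le X/2 .$$

*The block is unfinished.* By (20) and $Y\le22$, we have $\sum R_t\le C\sqrt\gamma\,\Lambda\le\Lambda$.

**Step 4: closing the induction.** Summing over the blocks gives
$$\sum_{t\le T}R_t\le\frac12\sum_{t\le T}Q_t+\Lambda .$$
Together with (15) and $\mathcal E_0\le\Lambda$, this proves (16) for $t=T+1$. ∎

### 7.8 Proof of Theorem 2

Split time into windows of $K$ steps. Suppose that the first gradient $g$ of a window has $\|g\|>\epsilon$. We show that the window dissipates $\Omega(\epsilon^2)$.

If its path length is at least $\epsilon/5$, then by (14),
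$$\frac{\epsilon^2}{25}\le K\sum_t\|\delta_t\|^2\le C\gamma\sum_tQ_t .$$

Otherwise, (6) and $\epsilon\le1$ show that every gradient in the window satisfies
$$\|g_t-g\|\le(1+\|g\|)\big(e^{\epsilon/5}-1\big)\le\frac{(1+\|g\|)\,\epsilon}4\le\frac{\|g\|}2 .$$
Lemma 4 then gives
$$\sum_tQ_t\ge\frac{\gamma K^{1+a}\epsilon^2}{384\Lambda}\ge\frac{\gamma\epsilon^2}{384}.$$

By Lemma 5, the total dissipation is at most $4\Lambda$. Only $O(\Lambda/\epsilon^2)=O(N)$ windows can therefore start with a gradient of norm above $\epsilon$. Since $K\le2\Lambda^\theta$, an $\epsilon$-stationary iterate appears within $O(N\Lambda^\theta)$ steps. ∎
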